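# Linear primal convergence from dual subgradient methods by adaptive convexity weights

Claude

*Autonomous unpublished manuscript*

**Abstract** A primal solution is usually recovered from a Lagrangian dual subgradient method by averaging the subproblem solutions with predetermined weights, and the known rates are sublinear. We show that a change of weights alone can make the asymptotic rate linear. We treat linear programs over a polytope and multicommodity flow problems with smooth arc costs of positive curvature, when the subproblem solutions come from a finite set. The dual method is left unchanged and may use harmonic step lengths of any scale. Eventually, any $N$ consecutive subproblem solutions have an exact optimum in their convex hull, where $N$ is a constant. A restarted running average with line search weights, which stores a fixed number of vectors, then converges linearly on every nondegenerate instance, and hence for almost all data. With a random screening step, a linear bound holds on every instance, at each late iteration, with any prescribed probability below one. In contrast, with step lengths $1/(t+1)$, every predetermined rule is sublinear on almost all members of a family of one-variable linear programs.

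## 1 Introduction and motivation

In Lagrangian relaxation, the complicating constraints of a problem are priced out, and the prices are often adjusted by a subgradient method. An iteration requires one subproblem solution and very little memory. The subproblem solutions, however, typically keep jumping between extreme points. A primal solution is therefore formed as a convex combination of them, called an *ergodic iterate*.

For linear programs, Shor [19] weights the subproblem solutions by the step lengths, Larsson and Liu [12] use their mean, and Sherali and Choi [18] give conditions that cover both choices. Larsson et al. [13] extend the first two rules to convex programs. Gustavsson, Patriksson and Strömberg [7], whose paper is our starting point, extend the general conditions and propose the *$s^k$-rule*, with weights proportional to $(s+1)^k$. Their experiments on nonlinear multicommodity flow problems (NMFPs) show that the weights strongly affect the number of iterations. They leave open how the convergence rate depends on the weights, and what happens with other dual methods or inexact subproblem solutions. The rates that we know of for such averages are sublinear [5,15,17,20].

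One can do better by storing the subproblem solutions and solving a restricted master problem, or by replacing the subgradient method with a conditional gradient method [4,6,11]. We ask what is possible when the dual iteration is left exactly as it is and only a fixed number of vectors may be stored. Assuming that the subproblem solver returns points from a finite set, we prove the following.

- For slowly varying step lengths with a divergent sum, once the dual iterates stay close to an optimum, every late window of $N$ consecutive subproblem solutions has an exact optimum in its convex hull (Theorem 1). No uniqueness or strict complementarity is needed.
- A line search rule for the weights turns this into linear convergence for linear programs with square summable step lengths (Theorem 3). It does the same for NMFPs with smooth costs of positive curvature and vanishing or small constant step lengths (Theorem 4). The bound is deterministic for nondegenerate instances, and holds with any prescribed probability below one for all instances.
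- With step lengths $1/(t+1)$, no predetermined weights achieve this, even with one variable (Theorem 5).

The linear rates are asymptotic and depend on the instance. They do not depend on the starting point or on the scale of harmonic step lengths, although the iteration at which they set in does.

Section 2 fixes the setting. Section 3 contains the window theorem, the new rule and its analysis for linear programs. Section 4 treats NMFPs, Sect. 5 gives the lower bounds, and Sect. 6 concludes.

## 2 Background

Let $V\subset\mathbb R^n$ be finite and nonempty, $X:=\operatorname{conv}V$, $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^n$. Let $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be proper, closed, convex and strictly convex on its domain, with $g(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. All norms are Euclidean. Consider the program

$$f^*:=\min\{c^Tx+g(z)\mid Ax\le z,\ x\in X\}, \tag{1}$$

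and let $X^*$ be the set of $x$-parts of its optimal solutions.

If $g$ is the indicator function of a point $b$, then (1) is the *linear program* $\min\{c^Tx\mid Ax\le b,\ x\in X\}$. This includes the convexified problems that arise in Lagrangian relaxation of bounded integer programs. Section 4 writes the NMFP in the form (1).

Relaxing $Ax\le z$ gives the dual function

$$\theta(u):=\min_{x\in X}(c+A^Tu)^Tx+\min_z\,[g(z)-u^Tz]. \tag{2}$$

Let $X(u)$ be the solution set of the first subproblem. The second has a unique solution $z(u)$. It is continuous in $u$, being the gradient of the finite and differentiable conjugate of $g$. Let $U^*$ be the set of maximizers of $\theta$ over $\mathbb R^m_+$.

**Assumption 1** (existence of multipliers) The sets $X^*$ and $U^*$ are nonempty, and $\theta=f^*$ on $U^*$.

Every feasible linear program satisfies this assumption. Given $u^*\in U^*$, we write

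$$z^*:=z(u^*),\qquad I:=\{i\mid u_i^*>0\},\qquad V^*:=V\cap X(u^*),$$

$$R(y):=\Big(\sum_{i\in I}(y_i-z_i^*)^2+\sum_{i\notin I}[y_i-z_i^*]_+^2\Big)^{1/2}.$$

By the saddle point conditions, $z^*$ does not depend on $u^*$, and

$$X^*=\{x\in\operatorname{conv}V^*\mid R(Ax)=0\}. \tag{3}$$

We use two classical facts. The first is *Hoffman's bound* [9]: for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The second [16, Theorem 2.1.5] is that a convex function $\Phi:\mathbb R^m\to\mathbb R$ with $L$-Lipschitz gradient satisfies

$$\frac{\|\nabla\Phi(y)-\nabla\Phi(w)\|^2}{2L}\le\Phi(y)-\Phi(w)-\nabla\Phi(w)^T(y-w)\le\frac L2\|y-w\|^2. \tag{4}$$

### 2.1 Subgradient optimization

From $u^0\ge0$, the method computes

$$x^t\in V\cap X(u^t),\qquad h^t:=Ax^t-z(u^t),\qquad u^{t+1}:=[u^t+\alpha_th^t]_+, \tag{5}$$

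with step lengths $\alpha_t>0$ and ties broken arbitrarily. Nothing that we construct is fed back into (5), so we regard its iterates as fixed sequences. For $u\in U^*$, the usual expansion gives

$$\|u^{t+1}-u\|^2\le\|u^t-u\|^2-2\alpha_t(f^*-\theta(u^t))+\alpha_t^2\|h^t\|^2. \tag{6}$$

**Assumption 2** (slowly varying step lengths) It holds that $\sum_t\alpha_t=\infty$. Further, there is a $\Lambda\ge1$ such that, for every fixed $M$, $\alpha_s\le\Lambda\alpha_t$ for all sufficiently large $s,t$ with $|s-t|\le M$.

The *harmonic* step lengths $a/(t+t_0)$, with $a,t_0>0$, satisfy this with $\Lambda=2$. So do the step lengths $a(t+1)^{-\lambda}$ for $0\le\lambda\le1$.

## 3 Ergodic primal convergence with adaptive weights

An ergodic iterate has the form

$$\bar x^t=\sum_{s=0}^{t-1}\mu_s^tx^s,\qquad \mu_s^t\ge0,\qquad\sum_{s=0}^{t-1}\mu_s^t=1. \tag{7}$$

We first show that short stretches of the sequence $\{x^t\}$ contain exact solutions. We then give weights that exploit this without storing the stretches.

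### 3.1 Optimality within a bounded window

**Theorem 1** (an optimal solution in every window) *Let Assumption 1 hold, and let $u^*\in U^*$ and $\Lambda\ge1$. There are an integer $N$ and an $\varepsilon>0$ with the following property. If Assumption 2 holds with this $\Lambda$, and $\|u^t-u^*\|\le\varepsilon$ for all large $t$, then*

$$x^t\in V^*\quad\text{and}\quad\operatorname{conv}\{x^t,\dots,x^{t+N-1}\}\cap X^*\ne\emptyset\qquad\text{for all large }t. \tag{8}$$

*The number $N$ depends only on the program and on $\Lambda$.*

*Proof* We begin by fixing the constants. Put $a(x):=Ax-z^*$ and

$$T:=\{e\mid e_i\ge0,\ i\notin I\},\qquad\varphi(e):=\min_{x\in V^*}e^Ta(x),\qquad K:=\{e\in T\mid\varphi(e)\ge0\}.$$

For $e\in T$ and $x^*\in X^*$, (3) gives $\varphi(e)\le e^Ta(x^*)\le0$. The set $K$ is a polyhedron containing $0$. Hoffman's bound therefore yields a $\kappa>0$ such that $\varphi(e)\le-\kappa\operatorname{dist}(e,K)$ on $T$. Let

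$$G:=\kappa+\max_{x\in V^*}\|a(x)\|,\qquad C:=3G^2/\kappa.$$

Let $\rho$ be the least positive number among the finitely many values $\min_{x\in\operatorname{conv}S}R(Ax)$, $\emptyset\ne S\subseteq V^*$, and let $\rho:=1$ if none is positive. Choose $N$, and then $\eta>0$, such that

$$\frac{\Lambda^2(2C+G\sqrt{2N})}{N}<\frac\rho2,\qquad\eta<\min\Big\{\frac\rho2,\ \frac\kappa2,\ \frac{G^2}{2(C+NG)}\Big\}.$$

These constants depend on $u^*$ only through the pair $(V^*,I)$, so one $N$ serves for all $u^*$. Finally, choose $\varepsilon$ so that $\|u-u^*\|\le\varepsilon$ implies $V\cap X(u)\subseteq V^*$, $u_i>0$ for $i\in I$, and $\|z(u)-z^*\|\le\eta$.

Let $e^s:=u^s-u^*$ and $d_s:=\operatorname{dist}(e^s,K)$. For large $s$ we have $x^s\in V^*$, $(e^s)^Ta(x^s)=\varphi(e^s)$, $\|h^s-a(x^s)\|\le\eta$ and $\|h^s\|\le G$. Moreover, $e^{s+1}$ is the projection of $e^s+\alpha_sh^s$ onto $T$. Since $w^Ta(x^s)\ge0$ for $w\in K$, it follows that

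$$\|e^{s+1}-w\|^2\le\|e^s-w\|^2-2\alpha_s\kappa d_s+2\alpha_s\eta\|e^s-w\|+\alpha_s^2G^2,\qquad w\in K. \tag{9}$$

We next bound $d_t$. Taking $w$ nearest to $e^s$ gives $d_{s+1}^2\le d_s^2-\alpha_s\kappa d_s+\alpha_s^2G^2$. Call $s$ a *return* if $d_s<2\alpha_sG^2/\kappa$. At a return, $d_{s+1}\le d_s+\alpha_sG\le C\alpha_s$. At any other iteration, $d_{s+1}\le d_s-\alpha_s\kappa/4$.

Since $\sum_s\alpha_s=\infty$, there are infinitely many returns. Fix an integer $M>4C\Lambda/\kappa$. A late return $s$ is followed by another within $M$ iterations, since otherwise $d_{s+M+1}\le C\alpha_s-M\kappa\alpha_s/(4\Lambda)<0$. Considering the last return before $t$, we obtain

$$d_t\le C\Lambda\alpha_t\qquad\text{for all large }t. \tag{10}$$

Now let $t$ be large and let $w\in K$ be nearest to $e^t$. For $t\le s\le t+N$, it holds that $\|e^s-w\|\le\Lambda\alpha_t(C+NG)$. Summing (9) over the window and using the choice of $\eta$ gives $\|e^{t+N}-w\|^2\le\Lambda^2\alpha_t^2(C^2+2NG^2)$. Hence

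$$\|u^{t+N}-u^t\|\le\Lambda\alpha_t(2C+G\sqrt{2N}).$$

With sums taken over $t\le s<t+N$, put $\tilde x:=\sum\alpha_sx^s/\sum\alpha_s$. By (5), $\sum\alpha_sh^s\le u^{t+N}-u^t$, with equality in the coordinates in $I$. Since $\sum\alpha_s\ge N\alpha_t/\Lambda$,

$$R(A\tilde x)\le\frac{\Lambda^2(2C+G\sqrt{2N})}{N}+\eta<\rho.$$

By the definition of $\rho$, the minimum of $R(Ax)$ over the convex hull of the window is zero. The claim follows from (3). □

*Remark 1* Suppose that $u^t\to u^*$, that $\sum_t\alpha_t=\infty$, and that no point of $V$ is optimal. Then $\|u^{t+1}-u^t\|\ge\alpha_t(R(Ax^t)-\eta)\ge\alpha_t\rho/2$ for large $t$, so $\sum_t\|u^t-u^*\|=\infty$. In this case the dual iterates cannot converge linearly.

### 3.2 A line search rule for choosing the convexity weights

The rule uses convex *merit functions* $\Phi_j:\mathbb R^m\to\mathbb R$. These will be a squared constraint violation for linear programs, and essentially the objective for NMFPs.

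**Definition 1** (the line search rule) *Run* $j$ consists of the iterations $2^j\le t<2^{j+1}$.

1. *Screening.* If $j$ is even, every $x^t$ is accepted. If $j$ is odd, a standard normal vector $(\xi,\xi_0)\in\mathbb R^{m+1}$ is drawn independently at the start of the run, and $x^t$ is accepted if $|\xi^TAx^t-\xi_0|\le1$.

2. *Averaging.* The first accepted solution initializes $\bar x$. Each later accepted solution gives the update
$$\bar x\leftarrow(1-\beta)\bar x+\beta x^t,\qquad\beta\in\operatorname*{argmin}_{0\le\beta'\le1}\Phi_j\big((1-\beta')A\bar x+\beta'Ax^t\big). \tag{11}$$
The *value* of the run is $\Phi_j(A\bar x)$ at its end, or $\infty$ if nothing was accepted.

3. *Reporting.* For $j\ge2$ and $2^{j+1}\le t<2^{j+2}$, the iterate $\bar x^t$ is the final average of a run of least value among the runs $2^{\lfloor\log_2j\rfloor-1},\dots,j$.

The iterate $\bar x^t$ has the form (7). The runs in step 3 form two consecutive dyadic groups, and it suffices to keep the best result of each group. The rule thus stores three primal vectors, their images under $A$, and one screen. Screening is used only in the analysis of degenerate programs, which we now define.

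**Definition 2** (supports and nondegeneracy) A set $S\subseteq V$ is a *support* if some point of $X^*$ is a convex combination of all points of $S$ with positive weights. The program is *nondegenerate* if $\operatorname{aff}AS=\operatorname{aff}AV^*$ for every support $S$ and every $u^*\in U^*$.

Every support lies in $V^*$, since $X(u^*)$ is a face of $X$ containing $X^*$. By (8), every late window contains a support. Put $Y:=\operatorname{conv}AV^*$.

**Assumption 3** (merit functions) For all large $j$, $\Phi_j$ equals a convex function $\Phi$ with $L$-Lipschitz gradient, for which the following hold.

B1: The minimum $\Phi^*$ of $\Phi$ over $Y$ is attained at every point of $AX^*$.

B2: For each support $S$ there is a $\nu>0$ such that $\Phi(y)-\Phi^*\ge\nu\operatorname{dist}(y,M_S)^2$ on $Y\cap\operatorname{aff}AS$, where $M_S$ is the set of minimizers of $\Phi$ over $Y\cap\operatorname{aff}AS$.

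### 3.3 Linear convergence of the merit values

Write $\psi(y,v):=\nabla\Phi(y)^T(y-v)$ for the rate of descent from $y$ towards $v$. The rule does not choose its directions, so we must show that a good direction stays good until the dual method supplies it.

**Lemma 1** (one line search) *Let $\Phi$ be convex with $L$-Lipschitz gradient, and let $y,v,w$ lie in a set of diameter at most $D$. Let $y^+$ minimize $\Phi$ on the segment $[y,v]$, and put $\omega:=\Phi(y)-\Phi(y^+)$. Then*

$$\psi(y,v)\le2\omega+D\sqrt{2L\omega}, \tag{12a}$$

$$\psi(y,w)\le\psi(y^+,w)+\omega+D\sqrt{2L\omega}. \tag{12b}$$

*Proof* By (4), $\omega\ge\beta\psi(y,v)-\beta^2LD^2/2$ for $\beta\in[0,1]$. If $\psi(y,v)>0$, the choice $\beta=\min\{1,\psi(y,v)/(LD^2)\}$ gives (12a); otherwise (12a) is trivial.

Also by (4),

$$\omega\ge\nabla\Phi(y^+)^T(y-y^+)+\frac{\|\nabla\Phi(y)-\nabla\Phi(y^+)\|^2}{2L}.$$

The first term is nonnegative by the optimality of $y^+$, so each term is at most $\omega$. Now (12b) follows from the identity

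$$\psi(y,w)-\psi(y^+,w)=(\nabla\Phi(y)-\nabla\Phi(y^+))^T(y-w)+\nabla\Phi(y^+)^T(y-y^+).\qquad\square$$

**Lemma 2** (contraction over a window) *Let Assumption 3 hold, let $S$ be a support, and let $N\ge1$. There is a $q\in(0,1)$ with the following property. Start at $y\in Y\cap\operatorname{aff}AS$ and perform at most $N$ successive line searches towards points of $Y$, among which all points of $AS$ occur. Then $\Phi-\Phi^*$ is multiplied by at most $1-q$.*

*Proof* Let $\Delta:=\Phi(y)-\Phi^*$, which we may assume to be positive. Let $D$ be the diameter of $Y$ and $\bar\Delta:=\max_Y\Phi-\Phi^*$. Since $S$ is a support, $\operatorname{conv}AS$ contains a ball in $\operatorname{aff}AS$, of some radius $r>0$, centered at a point $y^*\in AX^*$.

Let $p$ be the projection of $\nabla\Phi(y)$ onto the subspace parallel to $\operatorname{aff}AS$. Convexity and B2 give

$$\Delta\le\|p\|\operatorname{dist}(y,M_S)\le\|p\|\sqrt{\Delta/\nu},$$

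so $\|p\|\ge\sqrt{\nu\Delta}$. The point $y^*-rp/\|p\|$ lies in $\operatorname{conv}AS$, and $\psi(y,y^*)\ge0$ by B1. Hence some $v\in AS$ satisfies $\psi(y,v)\ge r\sqrt{\nu\Delta}$.

Let $\omega_1,\omega_2,\dots$ be the decreases in the line searches, and let $\omega$ be their sum. Apply (12b) to the searches preceding the one towards $v$, and (12a) to that search. By the Cauchy–Schwarz inequality and $\omega\le\bar\Delta$,

$$r\sqrt{\nu\Delta}\le\sum_s\big(2\omega_s+D\sqrt{2L\omega_s}\big)\le\big(2\sqrt{\bar\Delta}+D\sqrt{2LN}\big)\sqrt\omega .$$

Thus $\omega\ge q\Delta$ with $q:=\min\{1/2,\ r^2\nu/(2\sqrt{\bar\Delta}+D\sqrt{2LN})^2\}$. □

**Theorem 2** (rates of the line search rule) *Suppose that Assumptions 1 and 3 and property (8) hold. Let $\bar x^t$ be given by Definition 1, and put $E_t:=\Phi(A\bar x^t)-\Phi^*$.*

(a) *If the program is nondegenerate, there is a $\gamma>0$ such that $E_t\le e^{-\gamma t}$ for all large $t$. This holds for every outcome of the screens, and also if screening is omitted.*

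(b) *For every program and every $\delta\in(0,1)$, there is a $\gamma>0$ such that $\Pr(E_t\le e^{-\gamma t})\ge1-\delta$ for each large $t$.*

(c) *For every program there is a $C_0$ such that, almost surely, $E_t\le\exp(-t/(\ln t)^{C_0})$ for all large $t$.*

*The constants depend only on the program, $V^*$, $\Phi$, $N$ and, in* (b), *$\delta$.*

*Proof* Let $2^{j+1}\le t<2^{j+2}$, with $j$ large. The runs compared in step 3 have indices above $j/4$, and they include all indices from $j/2$ to $j$. They therefore all use $\Phi$ and points of $V^*$, and it suffices to find one good run among them. Let $q$ be the least constant in Lemma 2 over all supports. A late run $i$ contains $\lfloor2^i/N\rfloor$ disjoint windows of length $N$, each of which contains a support.

(a) In an even run, $A\bar x$ stays in $Y$, and $Y\subseteq\operatorname{aff}AS$ for every support $S$. Lemma 2 applies to each window after the first. For large $i$, the value of the run thus exceeds $\Phi^*$ by at most $\exp(-q2^i/(2N))$. One of $j-1$ and $j$ is even, and $2^{j-1}>t/8$. We may take $\gamma=q/(16N)$.

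(b) Say that a screen *fits* a support $S$ if

$$|\xi^Ty-\xi_0|<1\quad\text{for }y\in AS,\qquad|\xi^Ty-\xi_0|>1\quad\text{for }y\in AV\setminus\operatorname{aff}AS.$$

The screens that fit $S$ form an open set. This set is nonempty: take an affine function that vanishes on $\operatorname{aff}AS$ but at none of the finitely many other points of $AV$, and scale it up. Hence there is a $p_0>0$ such that each support is fitted with probability at least $p_0$.

In a late odd run $i$, some support $S_i$ occurs in at least a fraction $2^{-|V|}$ of the windows. It is determined by (5), and hence does not depend on the screens. If the screen fits $S_i$, then all points of $S_i$ are accepted and $A\bar x$ stays in $Y\cap\operatorname{aff}AS_i$. Lemma 2 applies to each of these windows after the first, and the merit value never increases. The value of the run then exceeds $\Phi^*$ by at most $\exp(-\gamma_12^i)$, where $\gamma_1:=2^{-|V|}q/(2N)$.

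For $k\le j/4$, the last $2k$ runs include $k$ odd ones, with independent screens. Since $2^{j+1}>t/2$,

$$\Pr\big(E_t>\exp(-\gamma_14^{-k}t/2)\ \text{for some }t\in[2^{j+1},2^{j+2})\big)\le(1-p_0)^k. \tag{13}$$

Choosing $k$ with $(1-p_0)^k\le\delta$ proves (b).

(c) Take $k=\lceil(2/p_0)\ln j\rceil$ in (13). The probability is then at most $j^{-2}$, and $4^k$ is bounded by a power of $j$. The Borel–Cantelli lemma completes the proof. □

### 3.4 Linear programs

For square summable step lengths, put $\sigma_t:=(\sum_{s\ge t}\alpha_s^2)^{1/2}$ and choose thresholds $\tau_t>0$ with $\tau_t\to0$ and $\sigma_t/\tau_t\to0$. For harmonic step lengths, $\tau_t=t^{-1/4}$ will do. At the start of run $j$, define

$$I_j:=\{i\mid u_i^{2^j}>\tau_{2^j}\},\qquad\Phi_j(y):=\frac12\sum_{i\in I_j}(y_i-b_i)^2+\frac12\sum_{i\notin I_j}[y_i-b_i]_+^2. \tag{14}$$

The line search (11) then minimizes a piecewise quadratic function of one variable.

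**Theorem 3** (linear primal convergence for linear programs) *Let (1) be a feasible linear program. Let the step lengths satisfy Assumption 2 and $\sum_t\alpha_t^2<\infty$, as harmonic step lengths do. Let $\bar x^t$ be given by Definition 1 and (14). Then the conclusions* (a)–(c) *of Theorem 2 hold for $E_t:=\operatorname{dist}(\bar x^t,X^*)$, with constants depending only on the program, $\Lambda$ and $\delta$.*

*Proof* Dual convergence is standard (cf. [1]). Indeed, the vectors $h^t$ are bounded. By (6), $\|u^t-u\|$ converges for each $u\in U^*$, and $\sum_t\alpha_t(f^*-\theta(u^t))<\infty$. Thus a subsequence, and then the whole sequence, tends to some $u^*\in U^*$. Theorem 1 gives (8).

We next show that $I_j=I$ for large $j$, using the notation from the proof of Theorem 1. Since $z(u)\equiv b$, the term containing $\eta$ may be dropped from (9). Let $w\in K$ be nearest to $e^t$. Summing (9) from $t$ onwards and using $e^s\to0$ gives $\|w\|^2\le d_t^2+G^2\sigma_t^2$. By (10),

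$$\|u^t-u^*\|\le2d_t+G\sigma_t\le(2C\Lambda+G)\sigma_t.$$

The choice of $\tau_t$ now implies $I_j=I$ for large $j$.

For such $j$, $\Phi_j=\Phi:=R^2/2$. This is half the squared distance to a polyhedron, so it is convex with $1$-Lipschitz gradient. Condition B1 holds with $\Phi^*=0$, by (3). Condition B2 is Hoffman's bound for the intersection of that polyhedron with $Y\cap\operatorname{aff}AS$. Hence Theorem 2 applies.

By (3) and Hoffman's bound, $\operatorname{dist}(x,X^*)$ is at most a constant times $\sqrt{\Phi(Ax)}$ on $\operatorname{conv}V^*$. This changes only the constants in (a)–(c). Since there are finitely many pairs $(V^*,I)$, the constants can be chosen independently of $u^*$. □

**Proposition 1** (nondegeneracy is generic) *Fix $V$ and $A$. For almost all $(b,c)$, the linear program is infeasible or nondegenerate.*

*Proof* Let $S$ be a support and $u^*\in U^*$, and let $d$ and $d^*$ be the dimensions of $\operatorname{aff}S$ and $\operatorname{aff}V^*$. We have $b_I\in A_I(\operatorname{aff}S)$. Hence $|I|\le d$, unless $b$ lies in one of finitely many proper affine subspaces.

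The vector $c+A_I^Tu_I^*$ is orthogonal to $V^*-V^*$. Thus $c$ lies in a subspace, determined by $(V^*,I)$, of dimension at most $|I|+n-d^*$. Hence $d^*\le|I|$, unless $c$ lies in one of finitely many proper subspaces. Outside these exceptional sets, $d^*\le d$, and so $\operatorname{aff}S=\operatorname{aff}V^*$. □

### 3.5 Connection with previous results

Table 1 compares the line search rule with earlier ways of combining subproblem solutions.

**Table 1** Methods that combine subproblem solutions

| Reference | Weights | Prices generated by | Primal guarantee |
|---|---|---|---|
| [7,12,13,18,19] | Predetermined | Subgradient steps | Convergence |
| [15] | Mean | Constant steps $\alpha$ | Error $O(\alpha+1/(\alpha t))$ |
| [20] | Restarted mean | Constant steps | $O(1/\epsilon)$ iterations for accuracy $\epsilon$, given a unique sharp dual optimum |
| [2] | Exponential, adjusted heuristically | Deflected steps | No rate |
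| [4,6,11] | Away or pairwise steps | Primal gradients | Linear, under growth conditions |
| This paper | Restarted line search | Subgradient steps | Linear, as in Theorems 3 and 4 |

Several ingredients are known. The update (11) is the line search of the Frank–Wolfe and von Neumann algorithms, and Barahona and Anbil [2] use a safeguarded version of it in the volume algorithm. The interior ball argument in Lemma 2 appears in Guélat and Marcotte [6] and in Epelman and Freund [3]. In their methods, each direction is computed from the current primal iterate, whereas here the directions come from an iteration that never sees it.

Waiting for a good direction resembles the analysis of almost cyclic coordinate descent [14]. Estimates such as (10) are familiar for sharp functions [10], and restarted averages are used in [20]. To our knowledge, the window theorem and the resulting linear rates for the unchanged iteration (5) are new.

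## 4 Applications to multicommodity network flows

### 4.1 The problem and its Lagrangian dual

Consider a network with $m$ arcs and commodities of total demand $d$. Let $V$ be the set of route flow vectors that send each commodity along a single simple route, and let $A$ be the arc–route incidence matrix. The NMFP is

$$f^*=\min_{x\in X}F(Ax),\qquad F(y):=\sum_{a=1}^mg_a(y_a). \tag{15}$$

**Assumption 4** (arc costs) Each $g_a$ is twice continuously differentiable on $[0,k_a)$, where $0<k_a\le\infty$, and equals $\infty$ elsewhere. Further, $g_a'(0)\ge0$, $g_a''>0$ on $(0,k_a)$, and $g_a(f)/f\to\infty$ as $f\uparrow k_a$. Some $x\in X$ has finite cost.

For feasible instances, this covers both cost families tested in [7]: the Kleinrock delay $f/(k_a-f)$, and the BPR cost with positive coefficients and travel time exponent at least one.

Write $g'(y):=(g_a'(y_a))_a$. Problem (15) is the program (1) with $c=A^Tg'(0)$ and $g(z)=F(z)-g'(0)^Tz$, because this $g$ is increasing in each coordinate on its domain. After a shift of the multipliers by $g'(0)$, (5) is exactly the dual iteration of [7, Sect. 4.3].

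The optimal arc flow $y^*$ is unique. First-order optimality shows that $u^*:=g'(y^*)-g'(0)$ satisfies $z(u^*)=y^*$ and $\theta(u^*)=f^*$, so Assumption 1 holds. Since $z(\cdot)$ is injective on $\mathbb R^m_+$, we have $U^*=\{u^*\}$.

To obtain a finite merit function, fix cut-off points $\hat f_a\in(y_a^*,k_a)$. For BPR costs, take $\hat f_a=d+1$. For Kleinrock costs, solve $g_a(\hat f_a)=B+1$, where $B$ is any finite upper bound on $f^*$. Let $\hat g_a$ equal $g_a$ on $[0,\hat f_a]$ and continue along its tangents outside this interval. In all runs we use

$$\Phi(y):=\sum_{a=1}^m\hat g_a(y_a). \tag{16}$$

Only arc flows are needed to carry out the rule.

### 4.2 Linear convergence of the upper and lower bounds

Put $\bar y^t:=A\bar x^t$ and $\hat u^t:=\nabla\Phi(\bar y^t)-g'(0)\ge0$. Then $\theta(\hat u^t)\le f^*\le F(\bar y^t)$. Since $\bar y^t$ changes only once per run, the lower bounds cost $O(\log t)$ additional subproblem solutions in total.

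**Theorem 4** (linear convergence for the NMFP) *Let Assumption 4 hold and let $\Lambda\ge1$. There is an $\bar\alpha>0$ with the following property. Suppose that the step lengths satisfy Assumption 2 and $\limsup_t\alpha_t<\bar\alpha$, and let $\bar x^t$ be given by Definition 1 and (16). Then the conclusions* (a)–(c) *of Theorem 2 hold for the computable gap*

$$E_t:=F(\bar y^t)-\theta(\hat u^t).$$

*The constants depend only on the instance, the cut-off points, $\Lambda$ and $\delta$.*

*Proof* We first verify (8). Suppose that $\alpha_t\le1$ for large $t$. If $k_a<\infty$, then $z_a(u^t)<k_a$. If $k_a=\infty$, define $\bar u_a$ by $z_a(\bar u_a)=d+1$. Then $h_a^t\le-1$ whenever $u_a^t\ge\bar u_a$, and $h_a^t\le d$ always. Since $\sum_t\alpha_t=\infty$, eventually $u_a^t\le\bar u_a+d$. Thus $\|h^t\|\le G_0$ for large $t$, where $G_0$ depends only on the instance.

Take $\varepsilon$ from Theorem 1. By concavity and the uniqueness of $u^*$,

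$$\zeta:=\inf\{f^*-\theta(u)\mid u\ge0,\ \|u-u^*\|\ge\varepsilon/2\}>0.$$

Let $\bar\alpha:=\min\{1,\ \zeta/G_0^2,\ \varepsilon/(2G_0)\}$. By (6), a late iteration with $\|u^t-u^*\|\ge\varepsilon/2$ decreases the squared distance by at least $\alpha_t\zeta$. Every late step has length at most $\varepsilon/2$. Hence $\|u^t-u^*\|\le\varepsilon$ for all large $t$, and (8) holds.

We next verify Assumption 3. The function $\Phi$ is convex with Lipschitz gradient, and it agrees with $F$ on $AX$ near $y^*$. Thus $y^*$ is its unique minimizer over $AX$, and B1 holds with $\Phi^*=f^*$.

Let $S$ be a support. Since flows are nonnegative, every coordinate with $y_a^*=0$ vanishes on $\operatorname{aff}AS$. In the other coordinates, $g_a''(y_a^*)>0$. The restriction of $\Phi$ to $\operatorname{aff}AS$ is therefore strongly convex near its minimizer $y^*$. This gives quadratic growth near $y^*$, and B2 follows by compactness.

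Theorem 2 now applies to $\Delta_t:=\Phi(\bar y^t)-f^*$. Since $\nabla\Phi(y^*)^T(\bar y^t-y^*)\ge0$, (4) gives $\|\hat u^t-u^*\|^2\le2L\Delta_t$. When $\Delta_t$ is small, $\bar y^t$ is close to $y^*$, so $F(\bar y^t)=\Phi(\bar y^t)$. As $\theta$ is locally Lipschitz, $E_t$ is then at most a constant times $\sqrt{\Delta_t}$. □

Theorem 4 includes small constant step lengths. With these, the gap tends to zero even though the dual iterates need not converge.

**Proposition 2** (nondegeneracy for almost all tolls) *Under Assumption 4, the NMFP with arc costs $g_a(f)+\pi_af$ is nondegenerate for almost all $\pi\in\mathbb R^m_+$.*

*Proof* Suppose that a support $S$ satisfies $\dim\operatorname{aff}AS<\dim\operatorname{aff}AV^*$. We have $y^*\in\operatorname{aff}AS$, and $\pi+g'(y^*)$ lies in the orthogonal complement $W$ of $AV^*-AV^*$. Thus $\pi$ lies in the image of a subset of $\operatorname{aff}AS\times W$ under the locally Lipschitz map $(y,w)\mapsto w-g'(y)$. This product has dimension less than $m$, so the image is a null set. There are only finitely many pairs $(S,V^*)$. □

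### 4.3 Other dual methods and inexact subproblem solutions

The update (11) does not use the step lengths, so it can accompany any method that generates single-route assignments. Without restarts and screens, it recovers an optimum of (15) whenever any weights that forget individual iterations do so. We claim no rate in this generality.

**Proposition 3** (arbitrary sequences of subproblem solutions) *Let $\Phi$ be convex with $L$-Lipschitz gradient, and let $\{x^t\}$ be any sequence in $V$. Let $\bar x^1=x^0$, and obtain $\bar x^{t+1}$ from $\bar x^t$ and $x^t$ by (11) with the merit function $\Phi$. Then*

$$\lim_{t\to\infty}\Phi(A\bar x^t)\le\liminf_{t\to\infty}\Phi(A\tilde x^t)$$

*for every sequence $\tilde x^t$ of the form (7) such that $\mu_s^t\to0$ for each fixed $s$.*

*Proof* Let $y^t:=A\bar x^t$, and let $w$ be an accumulation point of $\{y^t\}$. Then $\Phi(y^t)$ decreases to $\Phi(w)$. Put $\ell(y):=\nabla\Phi(w)^T(y-w)$, and let $D$ be the diameter of $AX$. Choose $\chi>0$ such that every $v\in AV$ has either $\ell(v)=0$ or $|\ell(v)|\ge\chi$. Take $\epsilon>0$ with $2\epsilon+2D\sqrt{L\epsilon}<\chi/2$.

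Some $t$ satisfies

$$\Phi(y^t)-\Phi(w)\le\epsilon,\qquad|\ell(y^t)|\le\epsilon. \tag{17}$$

For any such $t$, (4) gives $\|\nabla\Phi(y^t)-\nabla\Phi(w)\|\le2\sqrt{L\epsilon}$. With $v:=Ax^t$, it follows that $|\psi(y^t,v)+\ell(v)|<\chi/2$. There are three cases.

- If $\ell(v)<0$, then $\psi(y^t,v)>\chi/2$. This contradicts (12a), because the decrease is at most $\epsilon$.
- If $\ell(v)>0$, then $\psi(y^t,v)<0$, and so $y^{t+1}=y^t$.
- If $\ell(v)=0$, then $|\ell(y^{t+1})|\le|\ell(y^t)|$.

Thus (17) persists, and $\ell(Ax^s)\ge0$ for all $s\ge t$. Hence $\liminf_t\ell(A\tilde x^t)\ge0$, and the claim follows from $\Phi\ge\Phi(w)+\ell$. □

## 5 Lower bounds for predetermined weights

Consider the linear programs

$$\min\{cx\mid x\ge b,\ x\in[0,1]\},\qquad b\in[\tfrac14,\tfrac34],\quad c\in[2,4], \tag{18}$$

with $V=\{0,1\}$. They are nondegenerate, with solution $x^*=b$. Apply (5) with $u^0=3$ and $\alpha_t=1/(t+1)$, and let $x^t=1$ exactly when $u^t\ge c$. By induction, $e^t:=u^t-c$ satisfies $|e^t|\le1$. The projection is therefore never active, and

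$$e^{t+1}=e^t+\alpha_t(b-x^t). \tag{19}$$

**Theorem 5** (predetermined weights are sublinear) *In this setting, let $\bar x^t$ be given by (7) with any weights that do not depend on $(b,c)$.*

(a) *For each $t\ge1$, some program (18) has $|\bar x^t-b|\ge1/(5t)$.*

(b) *For each $c$ and almost all $b$, $|\bar x^t-b|^{1/t}\to1$.*

*Proof* (a) Put $w_s:=\int_0^1\xi^s/(1+\xi)\,d\xi$. Then $w_s+w_{s+1}=\alpha_s$, $w_s\ge\alpha_s/2$ and $w_0=\ln2$. For $\epsilon=\pm1/(5t)$, let $b:=1/2+\epsilon$ and define

$$e^s:=\frac{(-1)^sw_s}{2}-\epsilon\sum_{l=s}^{t-1}\alpha_l,\qquad0\le s\le t.$$

The last term has absolute value at most $\alpha_s/5$, so $e^s$ has the sign $(-1)^s$. These numbers satisfy (19) with $x^s=1,0,1,0,\dots$. Since $0<e^0<1$, they form the trajectory of the program (18) with $c=3-e^0$. The two signs of $\epsilon$ thus give the same $\bar x^t$, while their solutions differ by $2/(5t)$.

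(b) We count the possible sequences of subproblem solutions, as is done for sigma–delta modulators [8]. The scaled errors $v_s:=e^s/\alpha_s$ satisfy

$$v_{s+1}=\frac{s+2}{s+1}\,(v_s+b-x^s). \tag{20}$$

If $|v_s|\le1$ and $s\ge2$, then $|v_s+b-x^s|\le3/4$, and so $|v_{s+1}|\le1$. While $|v_s|>1$, the value $|e^s|$ decreases by at least $\alpha_s/4$. Hence $|v_s|\le1$ for all $s\ge s_0$, where $s_0$ is an absolute constant.

Fix $\lambda\in(0,1)$, an integer $M$ with $\lambda(16M)^{1/M}<1$, and an irrational $b_0$. The numbers $k-jb_0$, for $k\in\mathbb Z$ and $0\le j<M$, are distinct, and at most $5M$ of them lie in $[-2,2]$. Choose $\eta\in(0,1)$ such that the closed intervals of radius $\eta$ around the latter are disjoint.

By (20), for all $b$ in a neighborhood $B$ of $b_0$ and all large $s$,

$$|v_{s+j}-(v_s+jb_0-k_j)|\le\eta,\qquad k_j:=x^s+\dots+x^{s+j-1},\quad0\le j<M.$$

Thus $x^{s+j}$ is decided by comparing $v_s$ with $k_j-jb_0$, unless $v_s$ lies in the interval around that number. If $v_s$ lies in a given gap between the intervals, the word $(x^s,\dots,x^{s+M-1})$ is determined. If it lies in a given interval, the word is determined up to one binary choice. There are therefore at most $16M$ such words.

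As $b$ ranges over $B$, the iterate $\bar x^t$ thus takes $O((16M)^{t/M})$ values. The set of $b\in B$ with $|\bar x^t-b|\le\lambda^t$ has measure $O(\lambda^t(16M)^{t/M})$, which is summable in $t$. By the Borel–Cantelli lemma, almost all $b\in B$ satisfy $|\bar x^t-b|>\lambda^t$ for large $t$. Countably many such neighborhoods cover the irrationals. Letting $\lambda\uparrow1$ along a sequence, and noting that $|\bar x^t-b|\le1$, proves (b). □

Theorem 5 applies to the $s^k$-rule for every $k$, and to every predetermined scheme of restarts or exponential weights. In contrast, the line search rule with $\tau_t=t^{-1/4}$ solves all the programs (18) exactly within a uniformly bounded number of iterations. Indeed, (20) shows that any eleven consecutive solutions with $s\ge\max\{s_0,19\}$ include both $0$ and $1$. Since $u^t\ge1>\tau_t$, a late unscreened run ends at $\bar x=b$.

*Remark 2* The finiteness of $V$ cannot simply be dropped. For $\min\{x^2/2\mid x\ge1,\ x\in[0,2]\}$, the dual subgradient method with $u^0=0$ and $\alpha_t=1/(t+2)$ gives $x^t=t/(t+1)$. Every ergodic iterate, adaptive or not, then has error at least $1/t$.

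## 6 Conclusions and future research

For linear programs and for NMFPs under Assumption 4, the slow convergence of a dual subgradient method with harmonic step lengths does not limit the asymptotic primal rate. Every late window of bounded length contains an exact optimum in its convex hull. A line search extracts one at a linear rate, deterministically for nondegenerate instances and in probability for all of them. Predetermined weights fail to do so already with one variable.

We have not bounded the iteration at which the linear phase begins, and poorly scaled step lengths can make it very late. In degenerate cases, the constants obtained from random screening can be extremely small. It remains open whether an equally simple deterministic rule is linear on all instances. Programs that combine nonlinear costs with hard coupling constraints are covered by Theorem 1, but we have no suitable merit function for them. The rule also remains to be tested numerically, for example on the instances of [7].
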